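# Short Proofs for Kurtosis Projections of Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directions of extreme kurtosis are used to find clusters in mixtures of normal distributions with a common covariance matrix. Peña, Prieto and Rendón (2017) support this practice with two theorems, and we give simpler proofs of both. The first places the stationary directions of the kurtosis in Fisher's discriminant subspace, and it holds when their kurtosis differs from 3. The second concerns directions that project the component means onto two points. For a class of rational criteria with nondegenerate denominator, the gradient at these directions vanishes as the two points separate, provided that the means do not spread too fast in the other directions. We prove this by rescaling, without calculating the derivatives of the criterion. For the kurtosis itself we obtain the exact gradient, using the fact that the cube of a two-valued variable is an affine function of that variable. Examples show that the small amendments made to the printed statements are necessary.

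**Key words:** Projection pursuit; Mixture models; Fisher subspace; Two-point distributions.

## 1 Introduction

When a sample contains several groups and many variables, it is natural to look for the groups in univariate projections. Peña and Prieto (2001) proposed using the projections of largest and smallest kurtosis. For two normal components with the same covariance matrix, one of these recovers the linear discriminant, except for two values of the mixing proportion. Radojičić et al. (2021) studied the resulting estimator. For more components, Peña et al. (2010) related Fisher's subspace to the eigenvectors of a kurtosis matrix.

Peña, Prieto and Rendón (2017), henceforth PPR, studied the projected kurtosis for any number of components; see also the thesis of Rendón (2017). Their Theorem 1 locates its stationary directions. Their Theorem 2, which motivates their binary clustering algorithm, states that a direction sending the means to two points is asymptotically stationary. We regard this as the main theorem, and the original proof is the only one known to us. It expands the derivative of a rational criterion and counts the degree of each term. To apply it to the kurtosis, a separate lemma expands two quartic polynomials and their partial derivatives and checks that they cancel on each block.

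In this article we remove these calculations. First, the Lagrangian analysis in Theorem 1 is replaced by one directional derivative. Second, the lemma on quartics is replaced by the remark that any function on two points is affine. Third, the term-by-term expansion in Theorem 2 is replaced by the Lipschitz continuity of one smooth function. For the kurtosis, the second remark also gives the gradient in closed form, so this case needs no asymptotic expansion. No result of PPR is used.

Some ingredients are well known. Our starting formula is the additivity of fourth cumulants, a standard tool in independent component analysis (Hyvärinen et al., 2001). Our proof of Theorem 1 is the differential form of the fact that added normal noise shrinks the excess kurtosis, which Grozavescu and Girolami (2026, Lemma 2) state for whitened mixtures. The affine dependence of the powers of a two-valued variable also lies behind the equality case of the skewness–kurtosis inequality of Pearson (1916). The idea of treating the lower-degree terms of the criterion as negligible is that of PPR.

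Section 2 deals with the discriminant subspace, and Section 3 with the main theorem and the exact gradient. Section 4 justifies the amendments to the printed statements, and Section 5 concludes.

## 2 Stationary Directions and the Discriminant Subspace

Let $X\sim\sum_{i=1}^k\alpha_iN(\mu_i,\Sigma)$ in $\mathbb R^p$, with all $\alpha_i>0$ and $\Sigma$ positive definite. Put $U=\operatorname{span}\{\mu_i-\mu_k\}$, so that Fisher's subspace is $\Sigma^{-1}U$. Then $X-\mathbb E X$ is the sum of an $N(0,\Sigma)$ vector and an independent vector $W\in U$, which equals $\mu_i-\mathbb E X$ with probability $\alpha_i$. For $d\neq0$ write

$$Y=d^TW,\qquad v=\mathbb E Y^2,\qquad s^2=d^T\Sigma d .$$

The projection $d^TX$ has variance $v+s^2$ and fourth central moment $\mathbb E Y^4+6vs^2+3s^4$. Its kurtosis coefficient $\kappa(d)$ therefore satisfies

$$\kappa(d)-3=\frac{\mathbb E Y^4-3v^2}{(v+s^2)^2}. \tag{1}$$

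We write $\partial_h$ for the derivative with respect to $d$ in the direction $h$.

**Theorem 1** *If $d$ is a stationary point of $\kappa$ on the unit sphere and $\kappa(d)\ne3$, then $d\in\Sigma^{-1}U$. If in addition $\Sigma$ is a multiple of the identity, or $\operatorname{Cov}(X)=I$, then $d\in U$.*

**Proof** Since $\kappa$ is invariant under scaling of $d$, its whole gradient vanishes at $d$. Moving $d$ along any $h\perp U$ leaves $Y$ unchanged, so by (1)

$$0=\partial_h\kappa(d)=-\frac{4(\kappa(d)-3)}{v+s^2}\,h^T\Sigma d .$$

Hence $\Sigma d\in U$. This gives $d\in U$ when $\Sigma$ is a multiple of the identity. When $\operatorname{Cov}(X)=I$, we have $d=\Sigma d+\mathbb E(YW)\in U$. □

PPR state the conclusion as $d\in U$ for every stationary point. That form is false, and Example 1 shows that both $\Sigma^{-1}$ and the condition $\kappa(d)\neq 3$ are needed.

## 3 Directions That Split the Means into Two Blocks

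Let $(I_1,I_2)$ be a partition of $\{1,\dots,k\}$ into nonempty sets. Let $\chi\in\mathbb R^k$ be the indicator vector of $I_1$, and put

$$a=\sum_{j\in I_1}\alpha_j,\qquad w=a(1-a).$$

Write $m=(d^T\mu_1,\dots,d^T\mu_k)$ for the projected means. We study a unit vector $d=e$ for which

$$m=V\chi,\qquad V>0. \tag{2}$$

PPR assume the following condition.

**A1.** The vectors $\mu_i-\mu_k$, $i<k$, are linearly independent.

Under A1, such a vector $e$ exists once the origin is placed at a mean of the block $I_2$. Indeed, the other means are then linearly independent, so their projections can be prescribed, and the solution can be normalized. We have no other use for A1. In the limits below the means and $e$ vary with $V$, while the weights, the partition, $\Sigma$ and the criterion are fixed.

The criteria of interest are the rational functions

$$\tau=\frac{t_n(m)+q_n(m)}{t_d(m)+q_d(m)}, \tag{3}$$

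where $t_n,t_d$ are polynomials of degree $r$, not necessarily homogeneous, and $q_n,q_d$ have degree at most $g<r$. They are subject to the following condition.

**A2.** For every $V>0$ we have $t_d\nabla t_n-t_n\nabla t_d=0$ at $m=V\chi$. Moreover, $t_d(V\chi)$ has degree $r$ as a polynomial in $V$.

The second sentence is not part of the displayed condition in PPR, but their proof uses it. Without it the theorem fails (Example 2).

For fixed $s$, the kurtosis has the form (3), with $t_n=\mathbb E Y^4$, $t_d=v^2$, $r=4$ and $g=2$. Here $t_d(V\chi)=w^2V^4$. A change in $m$ adds a centred variable to $Y$, so the rest of A2 follows from the next lemma.

**Lemma 1** *Let $Y$ and $Z$ be bounded random variables with mean zero, and suppose that $Y$ takes exactly two values. Then the kurtosis of $Y+tZ$ has derivative zero at $t=0$.*

**Proof** A line passes through any two points, so $Y^3=\lambda Y+\lambda_0$ for some constants $\lambda,\lambda_0$. Hence $\mathbb E(Y^3Z)=\lambda\mathbb E(YZ)$ and $\mathbb E Y^4=\lambda\mathbb E Y^2$. The logarithmic derivative of $\mathbb E(Y+tZ)^4/[\mathbb E(Y+tZ)^2]^2$ at zero is therefore

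$$4\,\frac{\mathbb E(Y^3Z)}{\mathbb E Y^4}-4\,\frac{\mathbb E(YZ)}{\mathbb E Y^2}=0. \qquad\square$$

PPR complete $e_1=e$ to an orthonormal basis $e_1,\dots,e_{k-1}$ of $U$ and use the coordinates

$$d(\theta)=\Big(1-\sum_{i\ge2}\theta_i^2\Big)^{1/2}e_1+\sum_{i\ge2}\theta_ie_i .$$

At $\theta=0$ the derivative $\partial/\partial\theta_i$ is $\partial_h$ with $h=e_i$. It is thus enough to study $\partial_h$ for a unit vector $h$, which may depend on $V$, under their growth condition:

**A3.** There is a constant $L$ such that $|h^T\mu_j|\le LV^{r-g}$ for $j=1,\dots,k$.

The printed range of $j$ starts at 2, but $j=1$ is also used in the original proof and is necessary (Example 3). We can now prove the main theorem, with a rate.

**Theorem 2** *Let $e$ satisfy (2), let the criterion (3) satisfy A2, and let $h$ satisfy A3. Then $\partial_h\tau=O(1/V)$ at $d=e$ as $V\to\infty$. In particular, if $e_2,\dots,e_{k-1}$ satisfy A3, then $\partial\tau/\partial\theta_i\to0$ at $\theta=0$ for every $i$.*

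**Proof** For $u\in\mathbb R^k$ define

$$H(u,\varepsilon,\eta)=\frac{\varepsilon^rt_n(u/\varepsilon)+\eta\,\varepsilon^gq_n(u/\varepsilon)}{\varepsilon^rt_d(u/\varepsilon)+\eta\,\varepsilon^gq_d(u/\varepsilon)} .$$

The numerator and denominator are polynomials in $(u,\varepsilon,\eta)$. At $(\chi,0,0)$ the denominator is the coefficient of $V^r$ in $t_d(V\chi)$, which is nonzero. So $G(\varepsilon,\eta)=\nabla_uH(\chi,\varepsilon,\eta)$ is smooth, and hence Lipschitz, near $(0,0)$.

Now $H(u,1/V,V^{g-r})$ is the criterion at $m=Vu$. Also $H(u,1/V,0)=(t_n/t_d)(Vu)$, whose gradient at $u=\chi$ is zero by A2. Therefore

$$V\,\nabla_m\tau(V\chi)=G(1/V,V^{g-r})-G(1/V,0)=O(V^{g-r}).$$

By the chain rule and A3, $\partial_h\tau=\sum_j(h^T\mu_j)\,\partial\tau/\partial m_j=O(1/V)$. □

Theorem 2 and Lemma 1 cover the kurtosis when $s$ is treated as a constant, as it is in PPR. This is exact when $\Sigma$ is a multiple of the identity. The next result covers every $\Sigma$ and does not depend on Theorem 2. Let

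$$\delta=\frac1a\sum_{j\in I_1}\alpha_j\mu_j-\frac1{1-a}\sum_{j\in I_2}\alpha_j\mu_j$$

be the difference between the means of the two blocks.

**Theorem 3** *Let $e$ satisfy (2), and put $v=wV^2$ and $s^2=e^T\Sigma e$. Then*

$$\nabla\kappa(e)=4\Big(\frac1w-6\Big)\frac{v^2}{(v+s^2)^3}\Big(\frac{s^2}{V}\,\delta-\Sigma e\Big). \tag{4}$$

*Consequently, for a unit vector $h$ and $V\to\infty$:*

1. *if $h$ satisfies A3 with $r-g=2$, then $\partial_h\kappa(e)=O(1/V)$;*
2. *if $w\ne1/6$, then $\partial_h\kappa(e)\to0$ if and only if $h^T\delta=o(V^3)$.*

**Proof** Near $e$, formula (1) reads

$$\kappa=3+\gamma R^2,\qquad \gamma=\frac{\mathbb E Y^4}{v^2}-3,\qquad R=\frac{v}{v+s^2}.$$

At $d=e$, the variable $Y$ is $V$ times a centred Bernoulli variable with parameter $a$. Thus $v=wV^2$, $\gamma=1/w-6$ and $\nabla v=2\mathbb E(YW)=2wV\delta$. Lemma 1, with $Z=h^TW$ for arbitrary $h$, gives $\nabla\gamma=0$. Hence

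$$\nabla\kappa=2\gamma R\,\nabla R=2\gamma R\;\frac{2s^2wV\delta-2v\,\Sigma e}{(v+s^2)^2},$$

which is (4).

For the consequences, note that $s^2$ lies between the extreme eigenvalues of $\Sigma$, that $h^T\Sigma e$ is bounded, and that $v^2/(v+s^2)^3\sim1/(wV^2)$. This gives the second claim. It also gives the first, because A3 implies $|h^T\delta|\le2LV^2$. □

Formula (4) also identifies the cases of exact stationarity. Since $e^T\delta=V$, the gradient is zero if and only if $w=1/6$ or $e$ is proportional to $\Sigma^{-1}\delta$, the discriminant direction computed from the two block means. The value $w=1/6$ is the familiar exceptional case for two components.

## 4 Examples

The following examples show that each amendment to the printed statements is necessary.

**Example 1.** Suppose that $U\neq\mathbb R^p$, and take a unit vector $d\perp U$. The numerator in (1) is a quartic form in the projection of $d$ on $U$, so it vanishes at $d$ together with its gradient. Thus $d$ is stationary and $\kappa(d)=3$. Neither $d$ nor $\Sigma d$ belongs to $U$, because $d^Td$ and $d^T\Sigma d$ are positive.

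Next take two components with equal weights, $\mu_1=(1,1)$, $\mu_2=0$ and $\Sigma=\operatorname{diag}(1,2)$. Then $\kappa=3-2R^2$, whose minimum is below 3. By Theorem 1 the minimizer is proportional to $(1,1/2)$, which is not in $U$.

**Example 2.** Take $I_1=\{1\}$, $\mu_1=(V,0)$, $\mu_2=(0,1)$, $\mu_3=0$, $e=(1,0)$ and $h=(0,1)$. Let $t_n=t_d=m_2^2$, $q_n=m_2$ and $q_d=1$. Conditions A1 and A3 hold for $V\geq1$, and so does the identity in A2, but $t_d(V\chi)=0$. The criterion is $(m_2^2+m_2)/(m_2^2+1)$, and $\partial_h\tau=1$ at $e$ for every $V$.

**Example 3.** In Example 2, change $\mu_1$ to $(V,V^4)$ and use the kurtosis, with equal weights and $\Sigma=I$. The bound in A3 holds for $j=2,3$. However, $w=2/9$ and $h^T\delta=V^4-1/2$, so $|\partial_h\kappa(e)|\to\infty$ by (4).

## 5 Conclusions

The excess kurtosis of a projection is the product of two factors: the excess kurtosis of the projected means and the squared share of the variance due to those means. Moving orthogonally to the mean differences changes only the second factor, which locates the stationary directions with $\kappa\ne3$. At a direction that sends the means to two points the first factor is stationary, which gives the exact gradient (4). For a general rational criterion satisfying A2 and A3, one rescaling gives the asymptotic result. As in PPR, these are first-order statements about the population criterion, and they do not assert that a splitting direction is a local maximum or minimum.
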